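# WIDTH-FREE DENSITY BOUNDS FOR DEEP SATURATING ENCODERS AND THE EXPONENTIAL COST OF DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large the latent density of a deep dimension-reducing tanh network can be. The networks have a standard Gaussian input, no biases, non-increasing widths, and singular values in $[\alpha,\beta]$ with $0<\alpha\le1\le\beta$. For depth $L$ and fixed latent dimension $r$, the worst density supremum over all widths is $\alpha^{-rL}\exp(\Theta_r(\sum_{l\le L}\beta^{2l}))$, up to a factor depending on $r$. The upper bound rests on a dimension-free moment inequality for products of dependent diagonal matrices. The lower bound shows that the polynomial depth growth known for scalar chains cannot hold uniformly in the width. Orthogonal weights and polynomial width already suffice for a scalar output to have exponentially large density.

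## 1 INTRODUCTION

Koopman-based generalization bounds measure a network by how much it compresses volume (Hashimoto et al., 2024; 2026). For saturating activations, the worst-case compression is infinite. Anonymous (2027) shows that light input tails offset this divergence, and bounds the Rademacher complexity of a readout class by the supremum of the pushforward density.

Two results of that work suggest that this supremum is well behaved under Gaussian inputs. For the scalar chain $\tanh^{\circ L}$, it is $\Theta(L^{3/2})$. For one rectangular layer $x\mapsto\tanh(Wx)\in\mathbb R^r$ with singular values in $[\alpha,\beta]$, it is at most

$$(2\pi)^{-r/2}\,\alpha^{-r}\max\{4/3,\,e^{2\beta^2}\}^r,$$

whatever the input dimension.

Practical encoders, including those in the experiments of that paper, are both deep and dimension-reducing, so neither result covers them. The available multilayer bounds charge a saturation factor to every neuron and grow exponentially with the width. Hence we ask: *Is the latent density of a deep encoder bounded independently of its widths, and if so, what does depth cost?*

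We show that such a bound exists and find its dependence on depth. Let $M_{L,r}$ be the largest density supremum of an $r$-dimensional output, over all bias-free encoders of depth $L$ with non-increasing widths, singular values in $[\alpha,\beta]$, and a standard Gaussian input. For $0<\alpha\le1\le\beta$, we prove

$$(2\pi)^{-r/2}\,\alpha^{-rL}e^{c\,r\Lambda_L}\;\le\;M_{L,r}\;\le\;C_r\,\alpha^{-rL}e^{C\,r^2\Lambda_L},\qquad \Lambda_L:=\sum_{l=1}^L\beta^{2l}. \tag{1}$$

For fixed $r$, the worst density is therefore exponential in depth for weights with orthonormal rows, and doubly exponential for every fixed $\beta>1$. The exponential growth occurs already at polynomial width. It also appears in the Rademacher complexity itself, so a better analysis of the same readout classes cannot remove it.

## 2 PROBLEM SETUP

**Encoders.** Let $T$ be the coordinatewise tanh, and let $d_0\ge d_1\ge\dots\ge d_L\ge r$. An encoder of type $(\alpha,\beta)$ is

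$$Z_0=X\sim\mathcal N(0,I_{d_0}),\qquad U_l=W_lZ_{l-1},\qquad Z_l=T(U_l),\qquad Y=f(X)=PZ_L.$$

All $d_l$ singular values of $W_l\in\mathbb R^{d_l\times d_{l-1}}$ lie in $[\alpha,\beta]$, and $PP^\top=I_r$. Throughout, $0<\alpha\le1\le\beta$. We call $d_0$ the *width*. Taking $P=I$ gives the usual bottleneck, and a general $P$ gives an $r$-dimensional marginal of a hidden layer.

**Worst-case density.** We write $p_Y$ for the density of $Y$. The quantity $M_{L,r}$ is the supremum of $\|p_Y\|_\infty$ over all encoders of type $(\alpha,\beta)$, depth $L\ge1$ and latent dimension $r$. The letters $c,C$ denote positive absolute constants, and $C_r$ depends only on $r$. Appendix A fixes the remaining notation, and Appendix B discusses earlier work.

## 3 WIDTH-FREE DENSITY BOUNDS

The density is large when moving the output requires a large move of the input. Put $\phi_{lj}:=\log\cosh^2U_{lj}$, and let $W_l^+$ be the pseudoinverse of $W_l$. For a unit vector $a\in\mathbb R^r$, the vector field

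$$w_a:=W_1^+\operatorname{diag}(e^{\phi_1})\,W_2^+\operatorname{diag}(e^{\phi_2})\cdots W_L^+\operatorname{diag}(e^{\phi_L})\,P^\top a \tag{2}$$

satisfies $Df\,w_a=a$. This section bounds its moments and converts them into a density bound. The proofs are in Appendix D.

### 3.1 THE SATURATION BUDGET

A perturbation that changes the saturation of a neuron is damped by that neuron. All layers therefore draw on a single Lipschitz budget.

**Lemma 3.1 (Saturation budget).** *At every input and for every $v\in\mathbb R^{d_0}$,*
$$\sum_{l=1}^L\beta^{-2l}|D\phi_l\,v|^2\le4|v|^2.$$
*Moreover, $\mathbb E\phi_{lj}\le\beta^{2l}$.*

### 3.2 PRODUCTS OF DEPENDENT DIAGONAL MATRICES

The diagonal factors in (2) depend on one another, and their largest entries can diverge with the width. The next theorem needs only a joint Lipschitz condition and a bound on the means.

**Theorem 3.2 (Dimension-free product inequality).** *Let $X$ be a standard Gaussian vector. Let $\varphi=(\varphi_1,\dots,\varphi_K)$ be a smooth function of $X$, with $K\ge1$ vector blocks of arbitrary dimensions. Assume that $\varphi$ is 1-Lipschitz for the Euclidean norms and that $\mathbb E\varphi_{kj}\le1$ for all $k,j$. For deterministic matrices with $\|V_k\|_{\rm op}\le1$, set*
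$$B=V_0A_1V_1\cdots A_KV_K,\qquad A_k=\operatorname{diag}(e^{\varphi_k}).$$
*Then, for every unit vector $a$ and every $q\ge2$,*
$$\big\|\,|Ba|\,\big\|_q+\big\|\,\|D(Ba)\|_{\rm HS}\big\|_q\le e^{CqK}.$$

The proof uses a supermartingale to bound the second moment of a product by the *means* of its subproducts. Cauchy–Schwarz bounds each such mean by second moments of products half as long. Together, the two estimates close an induction on $K$.

### 3.3 FROM MOMENTS TO THE DENSITY

We split the $l$-th diagonal factor of (2) into $\lceil4\beta^{2l}\rceil$ equal factors. Lemma 3.1 then allows us to apply Theorem 3.2, and Gaussian integration by parts gives the upper half of (1).

**Theorem 3.3 (Uniform density bound for deep encoders).** *The output of every encoder of type $(\alpha,\beta)$ has a density, and*
$$\|p_Y\|_\infty\le C_r\,\alpha^{-rL}\exp(Cr^2\Lambda_L).$$

## 4 EXPONENTIAL GROWTH WITH DEPTH

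We now construct encoders that match Theorem 3.3 for fixed $r$. The proofs are in Appendix E.

### 4.1 HOT AND COLD CHANNELS

A *channel* is the output of an encoder with $r=1$. A channel of depth zero is a standard Gaussian. Informally, a channel is *hot* if its variance is large and *cold* if it is small.

Two gates combine independent channels of equal depth into a channel one layer deeper:

$$\operatorname{Cool}(\xi,\zeta)=\frac1{\sqrt2}\Big[\tanh\frac{\beta\xi+\alpha\zeta}{\sqrt2}-\tanh\frac{\beta\xi-\alpha\zeta}{\sqrt2}\Big],$$

$$\operatorname{Store}(\xi,\zeta_2,\dots,\zeta_n)=\big\langle \mathbf e,\;T\big(Q(\beta\xi,\zeta_2,\dots,\zeta_n)^\top\big)\big\rangle .$$

Here $\mathbf e=n^{-1/2}(1,\dots,1)^\top$, and $Q$ is orthogonal with first column $\mathbf e$.

The first gate uses a hot channel $\xi$ to saturate two neurons, which shrinks $\zeta$. The second spreads $\xi$ over many cold channels, where tanh is almost linear. Thus hot channels produce colder ones, and cold channels preserve hot ones.

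**Theorem 4.1 (Separation of variances).** *Let $h_l(\beta)$ be the supremum of the variances of depth-$l$ channels of type $(1,\beta)$. Let $\kappa_l$ be the infimum for type $(1,1)$. There is an absolute constant $h_*>0$ such that, for all $l\ge0$,*
$$h_l(\beta)\ge h_*\beta^{2l},\qquad \kappa_l\le e^{-cl}.$$

The scalar chain starts this feedback. Its variance is asymptotically at least $3/(2l)$. Because $3/2>1$, cooling against it makes $\kappa_l$ summable. The total loss in storage is then finite, so hot channels survive at every depth, and cooling becomes exponential.

**Theorem 4.2 (Matching lower bound).** *For all $L,r\ge1$,*
$$M_{L,r}\ge(2\pi)^{-r/2}\,\alpha^{-rL}\exp(h_*r\Lambda_L/2).$$

The construction places the large density at the origin. The same value is therefore attained as a lower bound with $P=I$ at depth $L+1$, by using the projection as a last weight matrix.

### 4.2 POLYNOMIAL WIDTH SUFFICES

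Theorem 4.1 uses the central limit theorem and gives no control of the width. Using it only for a bounded number of initial layers yields an efficient construction.

**Theorem 4.3 (Exponential density at polynomial width).** *For every $L\ge1$, there are depth-$L$ channels $\xi,\zeta$ of type $(1,1)$ and width at most $CL^{13}$ such that*
$$\mathbb E\xi^2\ge c,\qquad \mathbb E\zeta^2\le e^{-cL},\qquad \|p_\zeta\|_\infty\ge\tfrac3{16}e^{cL/2}.$$
*All weight matrices may be taken square and orthogonal.*

The width must grow with the depth in any such example.

**Proposition 4.4 (Fixed width).** *Every encoder of type $(1,1)$ and width $d$ satisfies $\|p_Y\|_\infty\le(CL)^{3d/2}$.*

So exponential growth requires width of order at least $L/\log L$. This reconciles Theorem 4.3 with the polynomial rates that Anonymous (2027) proves for unmixed chains of fixed width.

## 5 CONSEQUENCES FOR DATA-DEPENDENT COMPLEXITY

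Fix an encoder and a measurable positive semidefinite kernel $k$ on $\mathbb R^r$ with $\int k(y,y)\,dy\le1$. Let $\mathfrak R_n$ be the expected Rademacher complexity of $\{v\circ f:\|v\|_{\mathcal H_k}\le1\}$ on $n$ samples. This is the class in Corollary 5.3 of Anonymous (2027).

**Corollary 5.1 (Rademacher bounds for deep bottlenecks).** *Every encoder of type $(\alpha,\beta)$ satisfies*
$$\mathfrak R_n\le C_r\,\alpha^{-rL/2}e^{Cr^2\Lambda_L}/\sqrt n.$$
*For $\alpha=\beta=r=1$ and every $L$, some encoder of width at most $CL^{13}$ and some such kernel satisfy $\mathfrak R_n\ge c\,e^{cL}/\sqrt n$ for all $n$.* (Appendix E.5)

## 6 CONCLUSION AND LIMITATIONS

Gaussian inputs regularize well-conditioned tanh encoders at every depth, uniformly in the widths. For fixed latent dimension, (1) determines the cost of depth up to constants in the exponent.

We have not determined the dependence on $r$, which is linear in the lower exponent and quadratic in the upper one. For one layer with $P=I$, the bound of Anonymous (2027) is sharper. Our constants are large, and the width exponent 13 is not optimized. We do not treat biases, expanding layers or non-Gaussian inputs. Corollary 5.1 concerns a fixed encoder. The lower bounds use designed weights and make no prediction about trained ones.

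## A NOTATION

| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or cardinality of a set |
| $\lVert\cdot\rVert_q$ | $L^q$ norm |
| $D$, $\nabla$ | derivatives in the input |
| $\nabla_\varphi$ | gradient in the variables $\varphi_{kj}$ |
| $N^{[2]}$ | entrywise square of a matrix $N$ |

Inequalities between matrices are entrywise.

## B RELATED WORK AND COMPARISON WITH EXISTING BOUNDS

| Reference | Setting | Density or compression bound |
|---|---|---|
| Hashimoto et al. (2026) | deep networks on bounded domains | a factor for each neuron |
| Anonymous (2027), Cor. G.2 | unmixed chain of width $d$ | $\Theta_d(L^{3d/2})$ |
| Anonymous (2027), Prop. 4.4 | square chain with mixing | a factor for each neuron |
| Anonymous (2027), Thm. 5.2 | one rectangular layer | width-free |
| Rudelson & Vershynin (2015); Livshyts et al. (2015) | linear images of independent coordinates | width-free |
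| This paper | deep encoders, Gaussian input | width-free, matched for fixed $r$ |

The closest width-free results, apart from the one-layer bound, concern product measures. Livshyts et al. show that if independent coordinates have densities at most one, then every $r$-dimensional marginal has density at most $2^{r/2}$. Independence is generally lost once a mixing layer follows a nonlinearity.

Hanin & Nica (2018) obtain moments of Jacobian products by summing over paths, with independent random factors. In Theorem 3.2 the weights are deterministic, and all diagonal factors depend on the same input. For wide random tanh networks at criticality, the variance decays like $1/l$ (Hanin, 2022). Guillen & Gerken (2026) study the orthogonal ensemble. Theorem 4.3 shows that designed orthogonal weights can depart from this rate in both directions.

The passage from integration by parts to a bounded density is standard in Malliavin calculus (Nualart, 2006; Bally & Caramellino, 2011). Controlling an expansion along the heat flow is in the spirit of Brydges & Kennedy (1987). Our gates are loosely analogous to algorithmic cooling (Schulman & Vazirani, 1999).

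## C AUXILIARY ANALYTICAL FACTS

Let $X$ be a standard Gaussian vector of any dimension. We use the following known results.

**(F1) Poincaré and concentration** (Boucheron et al., 2013). For smooth $g$, $\operatorname{Var}g(X)\le\mathbb E|\nabla g(X)|^2$. If $g$ is $b$-Lipschitz, then $\mathbb Ee^{sg(X)}\le\exp(s\,\mathbb Eg(X)+s^2b^2/2)$ for all real $s$.

**(F2) Meyer's inequality** (Nualart, 2006, Section 1.5). For a vector field $w$, put $\delta w=\langle x,w\rangle-\operatorname{div}w$. For $1<q<\infty$,
$$\|\delta w\|_q\le C_q\big(\|\,|w|\,\|_q+\|\,\|Dw\|_{\rm HS}\|_q\big),$$
where the norms are Gaussian and $C_q$ does not depend on the dimension.

**(F3) Morrey's inequality.** For $q>r$ and $u\in W^{1,q}(\mathbb R^r)$, with Lebesgue norms, $\|u\|_\infty\le C_{r,q}\|\nabla u\|_q^{r/q}\|u\|_q^{1-r/q}$.

We also use the elementary estimate

$$\sum_{m=1}^{s-1}\frac1{m^2(s-m)^2}=\frac1{s^2}\sum_{m=1}^{s-1}\Big(\frac1m+\frac1{s-m}\Big)^2\le\frac{4\pi^2/6}{s^2}\le\frac7{s^2}. \tag{3}$$

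## D PROOFS FOR SECTION 3

### D.1 Proof of Lemma 3.1

Dots denote derivatives in the direction $v$. We have $\dot\phi_{lj}=2\tanh(U_{lj})\dot U_{lj}$ and $\dot Z_{lj}=\operatorname{sech}^2(U_{lj})\dot U_{lj}$. Since $\tanh^2\le1-\operatorname{sech}^4$,

$$|\dot\phi_l|^2\le4\big(|\dot U_l|^2-|\dot Z_l|^2\big)\le4\big(\beta^2|\dot Z_{l-1}|^2-|\dot Z_l|^2\big).$$

After division by $\beta^{2l}$, the sum over $l$ telescopes. Finally, $U_{lj}$ is odd and $\beta^l$-Lipschitz, so (F1) gives $\mathbb E\phi_{lj}\le\mathbb EU_{lj}^2\le\beta^{2l}$. □

### D.2 A supermartingale for the product

We work in the setting of Theorem 3.2. For $0\le t\le1$, let $(\mathbb E_tg)(x)=\mathbb Eg(x+\sqrt{1-t}\,X)$. This function is annihilated by $\mathcal D:=\partial_t+\frac12\Delta$. All functions to which we apply $\mathbb E_t$ have at most exponential growth, as do their gradients.

For an interval $I=\{i+1,\dots,i'\}$, put $B_I=V_iA_{i+1}V_{i+1}\cdots A_{i'}V_{i'}$. Empty intervals keep their position, so $B_I=V_i$ when $i=i'$. A subset $S=\{k_1<\dots<k_s\}\subseteq I$ leaves $s+1$ possibly empty gaps $J_0,\dots,J_s$. Define

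$$\Pi_{I,S}(t)=(\mathbb E_tB_{J_0})^{[2]}\,G_{k_1}\,(\mathbb E_tB_{J_1})^{[2]}\cdots G_{k_s}\,(\mathbb E_tB_{J_s})^{[2]},\qquad G_k=\operatorname{diag}(e^{2\mathbb E_t\varphi_k}),$$

$$H_I(t)=\sum_{\emptyset\ne S\subseteq I}|S|^{-2}e^{16|S|(1-t)}\,\Pi_{I,S}(t).$$

These are matrix-valued functions of $x$ with nonnegative entries.

**Lemma D.1 (Factorization).** *For every interval $I$ and every $t$, $\mathbb E_tH_I(1)\le H_I(t)$.*

*Proof.* **Step 1: one term.** An entry of $\Pi_{I,S}$ is a sum of terms $N^2$ with $N=\prod_\nu N_\nu$. Each factor has one of two forms:

- $N_\nu=\mathbb E_tb$, where $b$ is an entry of $B_J$ for a gap $J$. Put $\theta_\nu=\nabla_\varphi b$.
- $N_\nu=\exp(\mathbb E_t\varphi_{kj})$ with $k\in S$. Let $\theta_\nu$ be $N_\nu$ times the coordinate vector with index $(k,j)$.

Fix $(t,x)$, and treat the values $N_\nu(t,x)$ as constants inside $\mathbb E_t$. In both cases,
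$$\nabla N_\nu=\mathbb E_t[D\varphi^\top\theta_\nu],\qquad 2N_\nu\mathcal DN_\nu\le|\nabla N_\nu|^2.$$

Let $c_\nu=\prod_{\nu'\ne\nu}N_{\nu'}$. The product rule gives

$$2N\mathcal DN=\sum_\nu2c_\nu^2N_\nu\mathcal DN_\nu+\sum_{\nu\ne\nu'}c_\nu c_{\nu'}\langle\nabla N_\nu,\nabla N_{\nu'}\rangle\le|\nabla N|^2.$$

The vectors $\theta_\nu$ are supported on disjoint sets of blocks, and $\|D\varphi\|_{\rm op}\le1$. Since $\mathcal D(N^2)=2N\mathcal DN+|\nabla N|^2$, we obtain

$$\mathcal D(N^2)\le2|\nabla N|^2=2\Big|\mathbb E_t\Big[D\varphi^\top\sum_\nu c_\nu\theta_\nu\Big]\Big|^2\le2\sum_\nu c_\nu^2\,\mathbb E_t|\theta_\nu|^2. \tag{4}$$

Each factor of the second form contributes $2N^2$ to the right side. For a factor of the first form, $|\nabla_\varphi b|^2$ is the corresponding entry of $\sum_{k\in J}\Pi_{J,\{k\}}(1)$. That matrix is at most $H_J(1)$.

**Step 2: induction on $|I|$.** The empty case is trivial. If $S\ne\emptyset$, every gap $J$ is shorter than $I$, so $\mathbb E_tH_J(1)\le H_J(t)$. Replacing $(\mathbb E_tB_J)^{[2]}$ by $\Pi_{J,S'}$ in $\Pi_{I,S}$ produces $\Pi_{I,S\cup S'}$. Summing (4) therefore gives

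$$\mathcal D\Pi_{I,S}\le2|S|\,\Pi_{I,S}+2\sum_{\text{gaps }J}\;\sum_{\emptyset\ne S'\subseteq J}|S'|^{-2}e^{16|S'|(1-t)}\,\Pi_{I,S\cup S'}.$$

Fix a set $S''$ of size $s\ge1$. If it arises as $S\cup S'$ with $|S'|=m$, then $1\le m<s$ and $S'$ consists of consecutive elements of $S''$. There are at most $s$ such choices for each $m$. In the resulting bound on $\mathcal DH_I$, the coefficient of $e^{16s(1-t)}\Pi_{I,S''}$ is thus at most

$$-\frac{16}s+\frac2s+2s\sum_{m=1}^{s-1}\frac1{m^2(s-m)^2}\le0,$$

by (3). Hence $\mathcal DH_I\le0$. By Itô's formula, each entry of $H_I$ along a Brownian motion started at $(t,x)$ is a nonnegative local supermartingale. It is continuous at time 1, so Fatou's lemma proves the claim. □

### D.3 Proof of Theorem 3.2

**Step 1: two recursions.** Define $m_n=\sup\|\mathbb EB\|_{\rm op}^2$ and $R_n=\sup\mathbb E|Ba|^2$. The suprema range over all dimensions, all unit vectors $a$, and all products with $n$ diagonal factors that satisfy the hypotheses. Subproducts and transposes also satisfy the hypotheses. We have $m_0=1$, and (F1) gives $m_1\le e^3$.

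Write $B=B'B''$, where $B'$ contains $i$ diagonal factors. For unit vectors $a,a'$, Cauchy–Schwarz gives $|\langle a',\mathbb EBa\rangle|^2\le\mathbb E|B'^\top a'|^2\;\mathbb E|B''a|^2$. Thus

$$m_n\le R_iR_{n-i}\qquad(1\le i<n). \tag{5}$$

Next, absorb $a$ into the last matrix $V_n$, so that $B$ is a column. Let $\pi_S(t)$ be the sum of the entries of $\Pi_{\{1,\dots,n\},S}(t)$. The column sums of $N^{[2]}$ are at most $\|N\|_{\rm op}^2$. At $(t,x)=(0,0)$, the entries of $G_k$ are at most $e^2$. Lemma D.1 at this point gives

$$\sum_{S\ne\emptyset}|S|^{-2}\,\mathbb E\pi_S(1)\le\sigma_n:=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}e^{18|S|}\prod_{\text{gaps }J}m_{|J|}. \tag{6}$$

Apply the Poincaré inequality to each entry $b$ of $B$, using $|\nabla b|\le|\nabla_\varphi b|$. The total variance is at most $\sum_k\mathbb E\pi_{\{k\}}(1)$, so

$$R_n\le m_n+\sigma_n. \tag{7}$$

**Step 2: solving the recursions.** Since $\sigma_n$ involves only $m_0,\dots,m_{n-1}$, (5) and (7) show that every $m_n$ and $R_n$ is finite. Choose an absolute constant $\mu\ge14e^{18}$ such that

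$$m_n\le\mu^n/(n+1)^2 \tag{8}$$

for $n\le6$. We prove (8) for all $n$ by induction.

Suppose that (8) holds below $n$. For $|S|=s$, the $s+1$ positive integers $|J|+1$ sum to $n+1$. Applying (3) $s$ times gives

$$\sigma_n\le\frac{\mu^n}{(n+1)^2}\sum_{s\ge1}\Big(\frac{7e^{18}}\mu\Big)^s\le\frac{\mu^n}{(n+1)^2}.$$

The same estimate holds at smaller indices, so (7) gives $R_i\le2\mu^i/(i+1)^2$ for $i<n$. For $n\ge7$, take $i=\lfloor n/2\rfloor$ in (5). Then

$$m_n\le\frac{64\mu^n}{(n+1)^4}\le\frac{\mu^n}{(n+1)^2},$$

which completes the induction.

**Step 3: higher moments and the derivative.** Take $n=K$ and set $F=\sum_S\pi_S(1)$, now including $S=\emptyset$. By (6) and Step 2, $\mathbb EF\le R_K+K^2\sigma_K\le\mu^K$.

We can write $F=|\omega|^2$, where the vector $\omega$ lists, for all $S$ and all indices $j_0,\dots,j_s$, the products

$$(B_{J_0})_{j_0j_1}\,e^{\varphi_{k_1j_1}}\,(B_{J_1})_{j_1j_2}\cdots e^{\varphi_{k_sj_s}}\,(B_{J_s})_{j_s}.$$

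Differentiate such a product in the block $\varphi_k$. If $k\in S$, the only possibly nonzero partial derivative is the product itself. If $k\notin S$, the partial derivatives are the corresponding products for $S\cup\{k\}$. Therefore

$$\|D\omega\|_{\rm HS}^2\le2\sum_S|S|\,\pi_S(1)\le2KF.$$

It follows that $|\nabla F|\le2\sqrt{2K}\,F$, so $\frac12\log(1+F)$ is $\sqrt{2K}$-Lipschitz. By (F1) and Jensen's inequality,

$$\|\sqrt F\|_q\le(1+\mathbb EF)^{1/2}e^{qK}\le(1+\mu^K)^{1/2}e^{qK}.$$

The vector $Ba$ of the theorem is the part of $\omega$ with $S=\emptyset$. Hence $|Ba|\le\sqrt F$ and $\|D(Ba)\|_{\rm HS}\le\sqrt{2KF}$. □

### D.4 Proof of Theorem 3.3

Put $n_l=\lceil4\beta^{2l}\rceil$. Let $\varphi$ consist of $n_l$ copies of $\phi_l/n_l$ for each $l$, so that $K=\sum_ln_l\le5\Lambda_L$. By Lemma 3.1, all means are at most one, and

$$|D\varphi\,v|^2=\sum_l|D\phi_l\,v|^2/n_l\le|v|^2.$$

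The matrices $\alpha W_l^+$, $P^\top$ and $I$ are contractions, so Theorem 3.2 applies to $\alpha^Lw_a$. With $q=r+1$, (F2) gives

$$\|\delta w_a\|_q\le C_r\,\alpha^{-L}e^{Cr\Lambda_L}=:\Gamma.$$

Let $\rho_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I_r)$, and let $p_\varepsilon(y)=\mathbb E\rho_\varepsilon(y-Y)$. Since $Df\,w_a=a$, Gaussian integration by parts gives $\partial_ap_\varepsilon(y)=-\mathbb E[\rho_\varepsilon(y-Y)\,\delta w_a]$. By Hölder's inequality,

$$|\partial_ap_\varepsilon(y)|^q\le p_\varepsilon(y)^{q-1}\;\mathbb E\big[\rho_\varepsilon(y-Y)\,|\delta w_a|^q\big].$$

Thus $u=p_\varepsilon^{1/q}$ satisfies $\|u\|_q=1$ and $\|\partial_au\|_q\le\Gamma/q$ for every unit vector $a$. By (F3), $\|p_\varepsilon\|_\infty\le C_r\Gamma^r$. This bound is uniform in $\varepsilon$, so it passes to the weak limit, which is the law of $Y$. □

## E PROOFS FOR SECTIONS 4 AND 5

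We first record how channels combine. Place $n$ channels $Y_1,\dots,Y_n$ of equal depth on disjoint input coordinates. Their widths add, and their weight matrices form block-diagonal matrices. Their readouts form a matrix $P'$ with orthonormal rows.

For a unit vector $a$, the sum $\sum_ia_iY_i$ is then a channel of the same depth. For an $n\times n$ matrix $W$, the product $WP'$ has the singular values of $W$. Hence $\langle a,T(W(Y_1,\dots,Y_n)^\top)\rangle$ is a channel one layer deeper. The singular values are $\beta,\alpha$ for Cool and $\beta,1,\dots,1$ for Store.

Every channel is an odd function of $X$, and so is centered.

### E.1 Proof of Theorem 4.1

By the central limit theorem, $\mathcal N(0,h_l(\beta))$ and $\mathcal N(0,\kappa_l)$ are weak limits of depth-$l$ channels of the respective types. The gates are bounded and continuous. We may therefore compute with independent Gaussian inputs of these variances.

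**Storage.** Write $h=h_l(\beta)$. Let $\xi$ have variance $h$, and let each $\zeta_i$ have variance $\kappa_l$. Each preactivation $u_j$ of Store is centered Gaussian with variance $v_n=\beta^2h/n+(1-1/n)\kappa_l$. For the output $\xi'$, Gaussian integration by parts gives

$$\mathbb E[\xi\xi']=\beta h\,\mathbb E\operatorname{sech}^2u_1\ge\beta h\,e^{-v_n}.$$

The inequality uses $\operatorname{sech}^2u\ge e^{-u^2}$ and Jensen's inequality. By Cauchy–Schwarz, $\mathbb E\xi'^2\ge\beta^2he^{-2v_n}$. Letting $n\to\infty$ gives

$$h_{l+1}(\beta)\ge\beta^2h_l(\beta)\,e^{-2\kappa_l}. \tag{9}$$

**Cooling.** Take $\alpha=\beta=1$, and let $\xi,\zeta$ have variances $h_l(1),\kappa_l$. The output of Cool is odd in $\zeta$. Its derivative in $\zeta$ is the average of $\operatorname{sech}^2((\xi\pm\zeta)/\sqrt2)$. By the Poincaré inequality in $\zeta$, its second moment is at most $\kappa_l\,\mathbb E\operatorname{sech}^4((\xi+\zeta)/\sqrt2)$.

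Put $g(v)=\mathbb E\operatorname{sech}^4(\sqrt{v/2}\,X_1)$, with $X_1\sim\mathcal N(0,1)$. This function is strictly decreasing, and $g(v)=1-v+O(v^2)$. Hence

$$\kappa_{l+1}\le\kappa_l\,g(h_l(1)). \tag{10}$$

**Feedback.** For $x\ne0$, the iterates $x_l=\tanh^{\circ l}(x)$ tend to zero and satisfy $x_{l+1}^{-2}-x_l^{-2}\to2/3$. So $l\,x_l^2\to3/2$. This is the classical asymptotic used in Lemma C.5 of Anonymous (2027).

By Fatou's lemma, $h_l(1)\ge4/(3l)$ for large $l$. Then (10) gives $\kappa_l=O(l^{-4/3})$, so

$$h_*:=\exp\Big(-2\sum_{l\ge0}\kappa_l\Big)>0.$$

Since $h_0(\beta)=\kappa_0=1$, (9) gives $h_l(\beta)\ge h_*\beta^{2l}$. Returning to (10), we get $\kappa_l\le g(h_*)^l$. □

### E.2 Proof of Theorem 4.2

Define $\ell(\zeta)=\liminf_{\varepsilon\downarrow0}\mathbb P(|\zeta|\le\varepsilon)/(2\varepsilon)$. For fixed $\xi$, the map $\zeta\mapsto\operatorname{Cool}(\xi,\zeta)$ is increasing and odd. Its derivative at zero is $\alpha\operatorname{sech}^2(\beta\xi/\sqrt2)$. Conditioning on $\xi$ and applying Fatou's lemma, we get

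$$\ell(\operatorname{Cool}(\xi,\zeta))\ge\alpha^{-1}\ell(\zeta)\;\mathbb E\cosh^2(\beta\xi/\sqrt2).$$

For $\xi\sim\mathcal N(0,h)$, the last expectation is $(1+e^{\beta^2h})/2\ge e^{\beta^2h/2}$. It is lower semicontinuous under weak convergence. By Theorem 4.1, its supremum over depth-$(l-1)$ channels is therefore at least $\exp(h_*\beta^{2l}/2)$.

Start from a standard Gaussian, for which $\ell=(2\pi)^{-1/2}$. Apply Cool at layers $1,\dots,L$, each time with a fresh independent channel $\xi$. The supremum of $\ell$ over the resulting channels is at least $(2\pi)^{-1/2}\alpha^{-L}e^{h_*\Lambda_L/2}$. Finally, $r$ independent copies of a channel $\zeta$ form an encoder with $\|p_Y\|_\infty\ge\ell(\zeta)^r$. □

### E.3 Proof of Theorem 4.3

All channels here have type $(1,1)$. Put $\eta(\xi)=\mathbb E\tanh^2(\xi/\sqrt2)$. Then $\eta(\xi)\le\mathbb E\xi^2$ and $|\eta(\xi)-\eta(\xi')|\le\|\xi-\xi'\|_2$.

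**Step 1: cooling without Gaussian inputs.** We have

$$\operatorname{Cool}(\xi,\zeta)=\frac\zeta2\int_{-1}^1\operatorname{sech}^2\frac{\xi+s\zeta}{\sqrt2}\,ds.$$

On at least half of the interval, $|\xi+s\zeta|\ge|\xi|$. So the output has modulus at most $|\zeta|\,(1-\frac12\tanh^2(\xi/\sqrt2))$. For independent inputs, it follows that

$$\mathbb E\operatorname{Cool}(\xi,\zeta)^2\le(1-\eta(\xi)/2)\,\mathbb E\zeta^2. \tag{11}$$

**Step 2: storage over many layers.** Let $\xi,\zeta$ have depth $l$, and let $\zeta_2,\dots,\zeta_n$ be independent copies of $\zeta$. Then
$$\xi^{(t)}=\big\langle\mathbf e,\;T^{\circ t}\big(Q(\xi,\zeta_2,\dots,\zeta_n)^\top\big)\big\rangle$$
is a channel of depth $l+t$.

Setting every $\zeta_i$ to zero changes $\xi^{(t)}$ by at most $(\sum_i\zeta_i^2)^{1/2}$ and leaves $\sqrt n\tanh^{\circ t}(\xi/\sqrt n)$. We also have $|\tanh^{\circ t}(x)-x|\le t|x|^3/3$. Since $\xi$ is centered and 1-Lipschitz, (F1) gives $\mathbb P(|\xi|>s)\le2e^{-s^2/2}$, and so $\mathbb E\xi^6\le96$. Thus

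$$\|\xi^{(t)}-\xi\|_2\le\sqrt n\,\|\zeta\|_2+4t/n. \tag{12}$$

**Step 3: stages.** By Theorem 4.1 and the central limit theorem, there is $\eta_0>0$ such that every depth has a channel with $\eta\ge2\eta_0$. Put $\tau_k=\tau_0^{2^k}$, where the integer $\tau_0\ge2$ is so large that

$$\sum_k5/\tau_k\le\eta_0,\qquad(1-\eta_0/2)^\tau\le\tau^{-4}\quad\text{for all }\tau\ge\tau_0.$$

Choose $l_0$ with $\kappa_{l_0}<\tau_0^{-4}$, and put $l_{k+1}=l_k+\tau_k$. We construct channels $\xi_k,\zeta_k$ of depth $l_k$ such that

$$\eta(\xi_k)\ge2\eta_0-\sum_{i<k}5/\tau_i,\qquad\mathbb E\zeta_k^2\le\tau_k^{-4}.$$

They exist for $k=0$. Let $s_k$ be the larger of their two widths, so that $s_0$ is an absolute constant.

Given stage $k$, apply Step 2 with $n=\tau_k^2$. By (12), $\|\xi_k^{(t)}-\xi_k\|_2\le5/\tau_k$ for $0\le t\le\tau_k$. All these channels therefore have $\eta\ge\eta_0$. Set $\xi_{k+1}=\xi_k^{(\tau_k)}$.

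Obtain $\zeta_{k+1}$ by cooling $\zeta_k$ successively against independent copies of $\xi_k^{(0)},\dots,\xi_k^{(\tau_k-1)}$. By (11), $\mathbb E\zeta_{k+1}^2\le\tau_k^{-8}=\tau_{k+1}^{-4}$. This completes stage $k+1$.

**Step 4: width.** We have $s_{k+1}\le(\tau_k^3+1)s_k\le\tau_k^4s_k$, and hence $s_k\le s_0\tau_k^4$. For $l_k\le l\le l_{k+1}$, the channel $\xi_k^{(l-l_k)}$ has width at most $s_0\tau_k^6$. When $k\ge1$, this is at most $s_0l^{12}$, because $l\ge\tau_{k-1}=\sqrt{\tau_k}$. At the finitely many depths below $l_0$, use the scalar chain.

Thus every depth $l$ has a channel of width at most $C(l+1)^{12}$ with $\eta\ge c$. At depth $L$, this is the required $\xi$. Cool a standard Gaussian against independent such channels of depths $0,\dots,L-1$. By (11), the result $\zeta$ has variance $\sigma^2\le e^{-cL}$, and its width is at most $CL^{13}$. Chebyshev's inequality gives $\mathbb P(|\zeta|\le2\sigma)\ge3/4$, so $\|p_\zeta\|_\infty\ge3/(16\sigma)$.

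**Step 5: square weights.** Complete the rows of $W_l$ to an orthogonal matrix $Q_l$, and replace $W_l$ by $\operatorname{diag}(Q_l,I_{d_0-d_{l-1}})$. The first $d_l$ coordinates of the new $l$-th layer equal $Z_l$. □

### E.4 Proof of Proposition 4.4

By Step 5 above, we may assume square orthogonal weights. The partial fraction expansion of $\sinh^{-2}$ gives $\sinh^{-2}u\ge u^{-2}-1/3$. Equivalently, $\tanh^2u\le u^2/(1+2u^2/3)$.

The right side is concave in $u^2$. For nonzero inputs, Jensen's inequality gives $d/|Z_l|^2\ge d/|Z_{l-1}|^2+2/3$, and so $|Z_l|^2\le3d/(2l)$.

Use $\log\cosh^2u\le2+u^2/2$ in the first layer and $\log\cosh^2u\le u^2$ afterwards. This gives

$$p_{Z_L}(Z_L(x))=p_X(x)\prod_{l,j}\cosh^2U_{lj}(x)\le\exp\Big(2d+\sum_{l=1}^{L-1}\frac{3d}{2l}\Big).$$

The support lies in the ball of radius $\sqrt d$. Comparison with $\int e^{-\pi|z|^2}dz=1$ shows that every affine section of this ball has volume at most $e^{\pi d}$. Integrating over the fibers of $P$ proves the claim. □

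### E.5 Proof of Corollary 5.1

The standard kernel estimate gives $\mathfrak R_n\le\sqrt{\mathbb Ek(Y,Y)/n}\le\sqrt{\|p_Y\|_\infty/n}$. The upper bound now follows from Theorem 3.3.

For the lower bound, take $Y=\zeta$ from Theorem 4.3, with variance $\sigma^2$. Let $k(y,y')=\psi(y)\psi(y')$, where $\psi=(4\sigma)^{-1/2}\mathbf 1_{[-2\sigma,2\sigma]}$. Then $\int k(y,y)\,dy=1$. Apply Jensen's inequality in the sample and Khintchine's inequality in the signs $\epsilon_i$:

$$\mathfrak R_n=\frac1n\,\mathbb E\Big|\sum_i\epsilon_i\psi(Y_i)\Big|\ge\frac{\mathbb E\psi(Y)}n\,\mathbb E\Big|\sum_i\epsilon_i\Big|\ge\frac3{8\sqrt{2\sigma n}}.$$

Since $\sigma^2\le e^{-cL}$, the lower bound follows. □
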